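# A tangent-plane proof of Q-learning convergence for linear discrete-time zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Al-Tamimi, Lewis, and Abu-Khalaf (2007) for Q-learning in linear quadratic zero-sum games. The state weight is positive semidefinite, and the game algebraic Riccati equation (GARE) is assumed to have a positive semidefinite solution that satisfies the usual $H_\infty$ inequality. This solution may be either the stabilizing one or the value of the unrestricted game, attained by the GARE policies. The first case requires detectability, which is shown to be necessary. The idea is to bound the learned value function from below by lowered tangent planes of the game value. One Q-learning step carries such a bound backward along the optimal trajectory without loss. A single induction then proves convergence, identifies the limit and bounds the error. No convergence or uniqueness theorem for Riccati equations is used.

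*Keywords:* Q-learning; Zero-sum games; Approximate dynamic programming; $H_\infty$ control; Riccati equation

## 1. Introduction

This paper concerns the convergence of Q-learning for the zero-sum game behind discrete-time $H_\infty$ state feedback. Q-learning is due to Watkins (1989), and Bradtke, Ydstie, and Barto (1994) applied it to the linear quadratic regulator. Al-Tamimi, Lewis, and Abu-Khalaf (2007) gave a model-free version for games. Their Theorem 1 states that, for a solvable game with a value, the iterates started at zero converge to the optimal Q-function. Their proof reduces the algorithm to the Riccati recursion and takes the convergence of that recursion from Stoorvogel and Weeren (1994).

Several approaches to the Riccati recursion are available. The simplest known to us is the monotone argument (Başar & Bernhard, 1995, Chapter 3), also used by Mannini and Rawlings (2026). One bounds the iterates, shows that they increase, passes to the limit in the recursion, and then identifies the limit. The GARE can have several solutions, so identifying the limit with the stabilizing one takes a separate argument. Hassibi, Sayed, and Kailath (1999) work with algebraic formulas for the error. Levy and Zorzi (2016) use a contraction argument for a range of the risk-sensitivity parameter. For the regulator, geometric convergence is classical (Hager & Horowitz, 1976), and Lee (2022) bounds the Q-iterates from above by a one-step inequality but uses monotone convergence from below. Lee (2026) notes that the Riccati map of a game is in general neither concave nor convex, and also relies on monotonicity.

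The proof given here keeps only the first step of the monotone argument, the upper bound. It then compares the iterates directly with the intended solution, using the fact that the stage cost is convex once the disturbance is held fixed. There is no unknown limit to construct or identify, and no learned controller has to be proved stabilizing. For a positive definite state weight, the proof consists of Lemmas 1 and 3 and one completed square. Lemma 2 handles singular weights.

The ingredients have earlier sources. Combining convexity with a costate is the sufficiency argument of Mangasarian (1966). Replaying the worst-case disturbance as a fixed signal is familiar in $H_\infty$ theory (Başar & Bernhard, 1995). Starting an error estimate from a fraction of the optimal value appears in Lincoln and Rantzer (2006). The contribution is their combination in Lemma 3 and the resulting proof, which we have not seen elsewhere. Neither the convergence nor its geometric rate is claimed as new.

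## 2. Q-function setup for the zero-sum game

Consider the system

$$x_{k+1}=Ax_k+Bu_k+Ew_k, \tag{1}$$

with state $x_k\in\mathbb R^n$, control $u_k$ and finite-energy disturbance $w_k$. Write $z=(x,u,w)$ for the stacked column vector, and set

$$M=[A\;\;B\;\;E],\qquad G=\operatorname{diag}(R,\,I,\,-\gamma^2I),\qquad r(z)=z^{\mathrm T}Gz. \tag{2}$$

As usual in $H_\infty$ control, $R=R^{\mathrm T}\ge0$ and $\gamma>0$ throughout. The game is

$$\inf_{u}\,\sup_{w}\,\sum_{k=0}^{\infty}r(z_k), \tag{3}$$

where $u$ is a state feedback and the series is read as the upper limit of its partial sums.

We first record the solution of a one-step game. Call a symmetric matrix $F$, partitioned according to $(x,u,w)$, *regular* if $F_{uu}>0$ and $F_{ww}<0$. Its gains are

$$\begin{aligned}
L_F&=(F_{uu}-F_{uw}F_{ww}^{-1}F_{wu})^{-1}(F_{uw}F_{ww}^{-1}F_{wx}-F_{ux}),\\
K_F&=(F_{ww}-F_{wu}F_{uu}^{-1}F_{uw})^{-1}(F_{wu}F_{uu}^{-1}F_{ux}-F_{wx}).
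\end{aligned} \tag{4}$$

They exist because the first Schur complement is positive definite and the second is negative definite. Put $S_F=[I\;\;L_F^{\mathrm T}\;\;K_F^{\mathrm T}]^{\mathrm T}$ and $P_F=S_F^{\mathrm T}FS_F$. By block elimination, (4) says that the last two block rows of $FS_F$ vanish. Hence

$$FS_Fx=(P_Fx,\,0,\,0). \tag{5}$$

The form $q(z)=z^{\mathrm T}Fz$ is therefore stationary in $(u,w)$ at $S_Fx$. It is convex in $u$ and concave in $w$, so

$$q(x,L_Fx,w)\le x^{\mathrm T}P_Fx\le q(x,u,K_Fx)\qquad\text{for all }x,u,w. \tag{6}$$

As in Al-Tamimi et al. (2007, Section 2), we assume throughout that $P$ satisfies

$$P\ge0,\qquad \gamma^2I-E^{\mathrm T}PE>0 \tag{7}$$

and solves the GARE

$$P=A^{\mathrm T}PA+R-[A^{\mathrm T}PB\;\;A^{\mathrm T}PE]
\begin{bmatrix}I+B^{\mathrm T}PB&B^{\mathrm T}PE\\E^{\mathrm T}PB&E^{\mathrm T}PE-\gamma^2I\end{bmatrix}^{-1}
\begin{bmatrix}B^{\mathrm T}PA\\E^{\mathrm T}PA\end{bmatrix}. \tag{8}$$

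Define

$$V^*(x)=x^{\mathrm T}Px,\qquad H=G+M^{\mathrm T}PM,\qquad Q^*(z)=z^{\mathrm T}Hz=r(z)+V^*(Mz). \tag{9}$$

By (7), $H$ is regular, and (8) says that $P_H=P$. Write $L,K,S$ for $L_H,K_H,S_H$, and let

$$A_c=MS=A+BL+EK.$$

The hypothesis that the game is *solvable and has a value* depends on the class of policies allowed. We cover both usual meanings. Let

$$\mathcal U=\{y:\ RA^ky=0\text{ for all }k\ge0\}$$

be the unobservable subspace, which is invariant under $A$.

**(a) Stabilizing policies.** All eigenvalues of $A_c$ lie in the open unit disc, and $(A,R)$ is detectable, that is, $A^ky\to0$ for every $y\in\mathcal U$.

**(b) Unrestricted policies.** For every $x_0$, the quantity (3), taken over all state feedbacks, equals $V^*(x_0)$, and the pair $u=Lx$, $w=Kx$ has this cost. Neither stability nor detectability is assumed.

Al-Tamimi et al. work with stabilizing policies and do not state conditions on $R$. Detectability is automatic if $R>0$. Remark 1 shows that, for the stabilizing solution, their conclusion is false whenever detectability fails, so (a) loses no valid case.

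In both cases

$$V^*(A_c^jx)\to0\quad\text{as }j\to\infty,\qquad\text{for every }x. \tag{10}$$

This is immediate in (a). In (b), the first $j$ stage costs of the pair $(L,K)$ sum to $V^*(x)-V^*(A_c^jx)$ by (9), and this sum tends to $V^*(x)$.

## 3. The model-free Q-learning algorithm

### 3.1. The Q-learning iteration

The algorithm starts from $H_0=0$, $L_0=0$, $K_0=0$. With $S_i=[I\;\;L_i^{\mathrm T}\;\;K_i^{\mathrm T}]^{\mathrm T}$, it sets

$$H_{i+1}=G+(S_iM)^{\mathrm T}H_i(S_iM) \tag{11}$$

and takes $L_{i+1},K_{i+1}$ to be the gains (4) of $H_{i+1}$. This is Eq. (35) of Al-Tamimi et al. (2007). Put

$$P_i=S_i^{\mathrm T}H_iS_i,\qquad V_i(x)=x^{\mathrm T}P_ix,\qquad Q_i(z)=z^{\mathrm T}H_iz.$$

Then (11) reads

$$H_{i+1}=G+M^{\mathrm T}P_iM,\qquad\text{or}\qquad Q_{i+1}(z)=r(z)+V_i(Mz). \tag{12}$$

### 3.2. Online implementation

Every observed transition of (1) satisfies $z_k^{\mathrm T}H_{i+1}z_k=r(z_k)+V_i(x_{k+1})$, whatever exploration signals the measured inputs contain. The right-hand side can be computed without $A$, $B$ or $E$. If the sampled matrices $z_kz_k^{\mathrm T}$ span the symmetric matrices, least squares returns $H_{i+1}$ exactly. Under this excitation condition the online algorithm coincides with (11).

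### 3.3. Convergence of the iteration

The first lemma is the standard upper bound. It uses neither (a) nor (b).

**Lemma 1.** *For every $i\ge0$, one has $0\le P_i\le P$ and $H_{i+1}$ is regular. In particular the iteration is well defined, and*

$$V_{i+1}(y)\ge Q_{i+1}(y,L_{i+1}y,w)\qquad\text{for all }y,w. \tag{13}$$

**Proof.** Suppose that $0\le P_i\le P$, as is true for $i=0$. Then $G\le H_{i+1}\le H$ by (12). The $uu$ block of $H_{i+1}$ is thus at least $I$, and its $ww$ block is at most $H_{ww}<0$. So $H_{i+1}$ is regular, and (6) gives (13). Taking $w=0$ in (13) shows that $V_{i+1}\ge0$. Finally, (6) for $H_{i+1}$ and for $H$ gives

$$V_{i+1}(x)\le Q_{i+1}(x,Lx,K_{i+1}x)\le Q^*(x,Lx,K_{i+1}x)\le V^*(x). \tag{14}$$

This completes the induction. □

The second lemma says that some iterate is at least a fixed fraction of the value. If $R>0$ it can be skipped, because $P_1=R$.

**Lemma 2.** *Under (a) or (b), there is $\kappa\ge1$ such that $P\le\kappa P_n$.*

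**Proof.** Both matrices are positive semidefinite, so it suffices to show that $\ker P_n\subseteq\mathcal U\subseteq\ker P$.

By (13) with $w=0$,

$$V_{i+1}(y)\ge y^{\mathrm T}Ry+\|L_{i+1}y\|^2+V_i(Ay+BL_{i+1}y).$$

Hence $V_{i+1}(y)=0$ forces $Ry=0$, $L_{i+1}y=0$ and $V_i(Ay)=0$. If $V_n(y)=0$, it follows that $RA^ky=0$ for $k<n$, and so $y\in\mathcal U$ by the Cayley–Hamilton theorem.

Now let $y\in\mathcal U$.

*Case (a).* The first block row of (5) for $H$ is $P=R+A^{\mathrm T}PA_c$. Therefore

$$y^{\mathrm T}P=(Ay)^{\mathrm T}PA_c=\dots=(A^ky)^{\mathrm T}PA_c^k\to0,$$

so $Py=0$.

*Case (b).* Let $\Pi x$ minimize $V^*$ on $x+\mathcal U$. This is a least-squares problem, so $\Pi$ can be chosen linear. Apply the feedback $u_k=L\Pi x_k$ from $x_0=y$. Since $R\mathcal U=0$ and $A\mathcal U\subseteq\mathcal U$, for any disturbance

$$r(z_k)+V^*(\Pi x_{k+1})\le Q^*(\Pi x_k,L\Pi x_k,w_k)\le V^*(\Pi x_k).$$

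Every partial sum of the cost is thus at most $V^*(\Pi y)=0$. By (b), $V^*(y)\le0$, so $Py=0$. □

The third lemma is the main step. Denote the tangent plane of $V^*$ at $x$ by

$$T_x(y)=(2y-x)^{\mathrm T}Px.$$

**Lemma 3.** *Let $x\in\mathbb R^n$ and $d\in\mathbb R$. If $V_i\ge T_{A_cx}-d$ on $\mathbb R^n$, then $V_{i+1}\ge T_x-d$ on $\mathbb R^n$.*

**Proof.** Given $y$, put $z=(y,L_{i+1}y,Kx)$ and $z^*=(x,Lx,Kx)$. These vectors have the same disturbance component, so $r(z-z^*)\ge0$. Equivalently,

$$r(z)\ge(2z-z^*)^{\mathrm T}Gz^*.$$

Since $Mz^*=A_cx$, the hypothesis gives

$$V_i(Mz)\ge(2z-z^*)^{\mathrm T}M^{\mathrm T}PMz^*-d.$$

Add the two inequalities, and use (13) and the identity $Hz^*=(Px,0,0)$ from (5):

$$V_{i+1}(y)\ge Q_{i+1}(z)\ge(2z-z^*)^{\mathrm T}Hz^*-d=T_x(y)-d.\qquad\square$$

The convergence theorem now follows.

**Theorem 1.** *Let $R\ge0$, let $P$ satisfy (7) and the GARE (8), and let the game be solvable with a value in sense (a) or (b). Then the iteration (11) from $H_0=0$, $L_0=0$, $K_0=0$ is well defined, and*

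$$H_i\to H,\qquad L_i\to L,\qquad K_i\to K.$$

*More precisely, with $\kappa$ as in Lemma 2,*

$$0\le P-P_{n+j}\le(\kappa-1)(A_c^j)^{\mathrm T}PA_c^j\qquad(j\ge0). \tag{15}$$

*If $R>0$, then (15) holds with $1$ in place of $n$ and $\kappa=\lambda_{\max}(R^{-1}P)$.*

**Proof.** Fix $x$ and $j$, and put $\xi=A_c^jx$ and $d=(\kappa-1)V^*(\xi)$. By Lemma 2 and completion of the square,

$$V_n(y)\ge\kappa^{-1}V^*(y)=\kappa^{-1}V^*(y-\kappa\xi)+T_\xi(y)-d\ge T_\xi(y)-d$$

for all $y$. Applying Lemma 3 successively at $A_c^{j-1}x,\dots,A_cx,x$ gives $V_{n+j}\ge T_x-d$. Evaluate this at $x$ and use Lemma 1:

$$V^*(x)-d\le V_{n+j}(x)\le V^*(x).$$

This is (15). If $R>0$, the same argument starts from $P_1=R\ge\kappa^{-1}P$.

By (10) and (15), $P_i\to P$. Hence $H-H_{i+1}=M^{\mathrm T}(P-P_i)M\to0$. The gains converge because (4) is continuous at the regular matrix $H$. □

The following remarks are not needed for the proof.

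**Remark 1 (detectability is necessary in (a)).** Suppose that $P_i\mathcal U=0$, as is true for $i=0$. For $y\in\mathcal U$, (12) shows that $H_{i+1}$ annihilates $(y,0,0)$. Then $L_{i+1}y=0$ and $K_{i+1}y=0$ by (4), and so $P_{i+1}y=0$. By induction, all the learned gains vanish on $\mathcal U$. If $H_i\to H$, then $L$ and $K$ vanish there too, so $A^ky=A_c^ky$ on $\mathcal U$. Consequently, for a stabilizing solution $P$, one has $H_i\to H$ *if and only if* $(A,R)$ is detectable.

**Remark 2 (matrix form of Lemma 3).** If $R>0$ and $i\ge1$, the least $d$ with $V_i\ge T_x-d$ is $x^{\mathrm T}D_ix$, where $D_i=PP_i^{-1}P-P$. Lemma 3 then says that

$$D_{i+1}\le A_c^{\mathrm T}D_iA_c.$$

The error thus obeys a linear inequality when it is measured through $P_i^{-1}$. The inverse variable is also the one that makes $H_\infty$ state-feedback synthesis a linear matrix inequality problem (see Gahinet & Apkarian, 1994).

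**Remark 3 (the monotone argument).** Suppose that $V^*$ equals the unrestricted quantity (3), but the pair $(L,K)$ is not assumed to attain it. Then (10) is not available, and convergence follows instead from the classical argument (Başar & Bernhard, 1995). The comparison (14), applied to consecutive iterates, gives $P_i\le P_{i+1}$. So $P_i\to P_\infty\le P$. The limit of $H_i$ lies between $G$ and $H$ and is regular, so $L_i\to L_\infty$. Passing to the limit in (13) and summing along a trajectory shows that $u=L_\infty x$ keeps the cost at most $x_0^{\mathrm T}P_\infty x_0$. Hence $P\le P_\infty$, and $H_i\to H$.

This argument gives no error bound. It also does not settle case (a), the setting of Al-Tamimi et al., until one has proved that the stabilizing solution equals the unrestricted value. Theorem 1 does not need that fact.

## 4. Two scalar examples

### 4.1. The rate of convergence

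Take $A=R=1/2$ and $B=E=\gamma=1$. Then (4) gives $K_{i+1}=-L_{i+1}=P_i/2$, and so $P_{i+1}=1/2+P_i/4$. The GARE solution is $P=2/3$, which satisfies (7), with $A_c=1/2$ and $\kappa=4/3$. The exact error and the bound of Theorem 1 are

$$P-P_{1+j}=\tfrac16\,4^{-j}\qquad\text{and}\qquad(\kappa-1)PA_c^{2j}=\tfrac29\,4^{-j}.$$

The exponential rate in (15) therefore cannot be improved in general.

### 4.2. The role of the policy class

Take $A=2$, $B=\gamma=1$ and $E=R=0$. The GARE is $P=4P/(1+P)$, with solutions $0$ and $3$. The iterates are $P_i=0$ for all $i$.

The solution $P=0$ is the value of the unrestricted game, and Theorem 1 applies to it in sense (b). The solution $P=3$ is stabilizing, with $A_c=1/2$. The algorithm does not reach it because $(A,R)$ is not detectable.

## 5. Conclusion

Convergence of Q-learning for a solvable linear quadratic zero-sum game, in sense (a) or (b), follows from two comparisons. The iterates stay below the game value, and they stay above its tangent planes lowered by an amount that vanishes along the optimal trajectory. The proof allows singular $A$ and $R$ and gives the explicit estimate (15). Setting $E=0$ gives the same proof and estimate for the linear quadratic regulator.
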